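# A Sharp Product Bound for Chance-Constrained Planning With Independently Estimated Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a chance-constrained planner must tighten its constraints when the Gaussian moments of the obstacles are estimated from $N$ samples. For any convex program with $m$ uncertain linear constraints, whose coefficient vectors multiply nonvanishing affine functions of the decision and are estimated from independent batches, we prove that the joint tail of the true risks at the optimizer is at most a product of explicit one-dimensional tails. The bound is sharp for every sample size above the uncertainty dimension $n$. As a consequence, estimation errors average out along the horizon. Let each constraint offer a choice of $F$ faces, and let $z\ge2$ be the Gaussian quantile for the risk $\epsilon/m$. For small $\beta$ and $N\ge Cz^4(n+\log(mF/\beta))$, the least relative tightening that keeps the summed risk below $\epsilon<1/2$ with confidence $1-\beta$, for all such programs, is of order
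$$\frac{n+z^2}{N}+\sqrt{\frac{\log F+m^{-1}\log(1/\beta)}{N}}.$$

**Keywords:** trajectory planning; chance constraints; finite-sample guarantees; integral geometry.

## 1 Introduction

An autonomous vehicle rarely knows the distribution of the obstacles around it. It has samples, from sensors or from a prediction model. A common practice is to fit a Gaussian distribution and to keep the trajectory $\kappa$ estimated standard deviations away from each obstacle. With known moments, $\kappa$ is a Gaussian quantile $z$. With estimated moments it must be larger, and two effects make the right value hard to find. The optimizer is drawn toward directions in which the samples understate the uncertainty. Moreover, the dynamics couple the constraints, so their true risks are dependent even when their samples are not.

The classical remedy is to protect against all moments in a confidence region [2–4]. This certifies every feasible point, at the price of a tightening that grows at least like $\sqrt{n/N}$. Lefkopoulos and Kamgarpour [1] propose a tighter, dimension-free bound on the covariance error and combine the constraints by a union bound. Ren et al. [5] carry this approach over to Gaussian mixtures. The covariance bound of [1] holds for a fixed vector, however, and Example 1 below shows that it can fail at the optimizer.

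Other methods certify the solution rather than the feasible set. Lam and Qian [6] validate a solution path on held-out data. Yabe and Maehara [7] obtain a tightening that is asymptotically dimension-free, and Gupta [8] obtains small ambiguity sets with a Bayesian guarantee. Exact sampling laws are known for special programs in beamforming and portfolio selection [9,10], and El Karoui [11] quantifies risk underestimation in quadratic programs asymptotically. These works do not identify the finite-sample worst case over convex programs.

Such a result does exist for the scenario approach. Campi and Garatti [12] prove that one universal distribution bounds the risk of every convex scenario program, and that fully supported programs attain it. Schildbach et al. [13] treat several chance constraints one at a time, and Garatti et al. [14] certify their risks collectively from independent datasets. These arguments rely on the solution being determined by a few support samples. A moment-based solution depends on all of its samples.

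We prove a counterpart of the Campi–Garatti theorem for moment-based programs, jointly over all constraints. Throughout, different constraints use independent batches, and the vector multiplying each uncertainty does not vanish. The latter condition is automatic in the planning problem of [1]. Our contributions are:

1. A sharp product bound on the joint tail of the safety margins at the optimizer of any such convex program. It holds for all independent, rotation-invariant random uncertainty sets (Theorem 1).
2. An explicit formula for the bound under Gaussian sampling. For one constraint, it gives a necessary and sufficient condition on $\kappa$ (Theorem 2).
3. Matching upper and lower bounds on the tightening needed to control the summed risk, with mixed-integer choice of faces, in the parameter range given in the abstract (Theorem 3). For a long horizon with fixed faces, the tightening is of order $1/N$ rather than $1/\sqrt N$.

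The idea of looking for one extremal program comes from [12]. Averaging differential forms over rotations of a normal bundle is a classical method of integral geometry [15]. Our proof combines it with a deformation of the normal bundle whose error term has a definite sign.

Section 2 formulates the problem, and Section 3 proves the product bound. Section 4 derives the tightening, Section 5 treats a receding horizon, and Section 6 concludes.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\Psi$ for the standard Gaussian distribution function, and $\chi_K$ for a chi variable with $K$ degrees of freedom, with $\chi_0=0$. The uniform probability measure on the unit sphere is $\gamma$. A convex body $E\subset\mathbb R^n$ is a compact convex set with nonempty interior, and $h_E(y)=\max_{\xi\in E}\xi^\top y$. It is *smooth* if its boundary is $C^\infty$ with positive curvature. A random body is *isotropic* if its law is invariant under the orthogonal group $O(n)$. The symbols $C$, $\lesssim$ and $\gtrsim$ involve only absolute constants.

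## 2 Problem Statement

Consider the system $x_{t+1}=A_tx_t+B_tu_t$ over $T$ steps, with stacked input $u\in\mathcal U$ and cost $J(u)$. There are $N_o$ polyhedral obstacles with $F$ faces each. We index the $m=TN_o$ pairs of a time and an obstacle by $i$. Pair $i$ is collision-free if, for some face $f$,
$$d_{if}^\top y_{if}(u)<b_{if}(u),\tag{1}$$
where $d_{if}\in\mathbb R^n$ is random. The model of [1] has $y_{if}=-[x_t^\top,1]^\top$ and $b_{if}=0$. We allow the following larger class.

**Assumption 1.** The set $\mathcal U$ is closed and convex. The function $J$ is finite and convex, each $b_{if}$ is finite and concave, and each $y_{if}$ is affine and nonzero on $\mathcal U$. None of these depends on the samples.

**Assumption 2.** Each $d_{if}$ is Gaussian with unknown mean and unknown positive definite covariance, and a batch of $N>n$ i.i.d. samples of it is available. The $m$ groups of batches, one group for each $i$, are independent.

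Batches within a group may be dependent. The vectors met during execution are independent of the samples, but may depend on each other arbitrarily.

### 2.1 Sample-based program

An *assignment* selects one face for each $i$. Once it is fixed, we drop the index $f$. Let $\hat\mu_i$ and $\hat\Sigma_i$ be the sample mean and the unbiased sample covariance. For $\kappa>0$, let $E_i$ be the ellipsoid with
$$h_{E_i}(y)=\hat\mu_i^\top y+\kappa|\hat\Sigma_i^{1/2}y|.\tag{2}$$
The program associated with the assignment is
$$\min_{u\in\mathcal U}J(u)\quad\text{s.t.}\quad h_{E_i}(y_i(u))\le b_i(u),\quad i=1,\dots,m.\tag{3}$$
Let $\hat u$ be its minimizer of least norm. The mixed-integer planner returns $\hat u$ for an assignment of least cost among those for which (3) has a minimizer. A corridor fixed in advance corresponds to $F=1$.

The *risk* $V_i$ is the true probability that the selected inequality (1) fails at $\hat u$. It is a function of the samples, and we set $V_i=0$ if no solution is returned. By Boole's inequality, the collision probability is at most $\sum_iV_i$. Given $(n,N,m,F,\epsilon,\beta)$, we call $\kappa$ *valid* if
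$$\Pr\Big(\sum_{i=1}^mV_i>\epsilon\Big)\le\beta\tag{4}$$
for every instance satisfying Assumptions 1–2.

### 2.2 Safety margins

Let $\mu_i,\Sigma_i$ be the true moments. Replacing $(y_i,b_i,E_i)$ by $(\Sigma_i^{1/2}y_i,\ b_i-\mu_i^\top y_i,\ \Sigma_i^{-1/2}(E_i-\mu_i))$ leaves (3) unchanged and preserves Assumption 1. For the analysis we may therefore take $d_i\sim\mathcal N(0,I)$, which makes each $E_i$ isotropic. Define the *margin*
$$\zeta_i=\frac{h_{E_i}(y_i(\hat u))}{|y_i(\hat u)|},\tag{5}$$
with $\zeta_i=+\infty$ if (3) has no minimizer. Then $V_i\le\Psi(-\zeta_i)$, with equality if constraint $i$ is active.

The dependence of $\hat u$ on the samples cannot be ignored.

**Example 1.** With $\tilde x=[x^\top,1]^\top$ and $z=\Psi^{-1}(1-\epsilon)$, the constraint of [1, Section 3.2] for a single face is
$$z\sqrt{1+r_2}\,|\hat\Sigma^{1/2}\tilde x|+r_1|\tilde x|\le\hat\mu^\top\tilde x.$$
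Here $r_1$ and $r_2$ depend neither on $\epsilon$ nor on the true mean, and $r_2=O(N^{-1/2})$ for fixed $\beta$. The stated probability that the solution is unsafe is at most $2\beta$.

Take $x=(s,v)\in[0,1]\times\mathbb R^{n_x-1}$ and $d\sim\mathcal N((z^2,0,\dots,0),I)$, and minimize $s$. The true chance constraint reads $z^2s\ge z|\tilde x|$, so it requires $s\ge1/z$. Let $v_0$ minimize $|\hat\Sigma^{1/2}(0,v,1)|$, and let $\varrho$ be $\sqrt{1+r_2}$ times the minimum. Then $\varrho^2\sim(1+r_2)\chi^2_{N-n_x}/(N-1)$.

Keep the centered samples fixed and let $z\to\infty$. If $\varrho<\varrho'<1$, the two sides of the sample constraint at $(\varrho'/z,v_0)$ are $\varrho z+O(1)$ and $\varrho'z+O(1)$. For large $z$ this point is feasible and the feasible set is compact, so minimizers exist and all of them are unsafe. Hence
$$\liminf_{\epsilon\to0}\Pr(\text{unsafe})\ge\Pr\Big(\chi^2_{N-n_x}<\frac{N-1}{1+r_2}\Big).$$
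For $n_x=\lfloor N/2\rfloor$ the right side tends to one as $N\to\infty$. Thus the guarantee of [1] does not hold for all dimensions and risk levels.

## 3 Product Bound

In this section, the $E_i$ in (3) and (5) are arbitrary independent isotropic random convex bodies.

### 3.1 The ray margin

Let $E$ be a convex body and $\theta$ a unit vector. If the ray $\{\rho\theta:\rho>0\}$ meets the interior of $E$, let $\zeta(E,\theta)$ be the distance from the origin to the supporting hyperplane at the last point of the ray in $E$. Otherwise put $\zeta(E,\theta)=0$. The hyperplane is unique for almost every $\theta$, because singular boundary points have zero surface measure [16, Section 2.2]. For $z>0$ define
$$\pi_E(z)=\gamma\{\theta:\zeta(E,\theta)<z\},\qquad P_i(z)=\mathbb E\,\pi_{E_i}(z).$$
By isotropy, $P_i(z)=\Pr(\zeta(E_i,\theta)<z)$ for any fixed $\theta$.

For smooth $E$, let $\nu(\xi)$ be the outer unit normal at $\xi\in\partial E$ and put $k(\xi)=\xi^\top\nu(\xi)$. Radial projection maps $\{k\ge z\}$ bijectively onto $\{\theta:\zeta(E,\theta)\ge z\}$, with positive Jacobian $k/|\xi|^n$.

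### 3.2 Smooth programs

**Lemma 1.** Let $\mathsf X,\mathsf Y$ be square matrices with no common nonzero null vector, such that $(\mathsf Xv)^\top\mathsf Yv\ge0$ for all $v$. Then $\det(\mathsf X+H\mathsf Y)$ is nonzero and has the same sign for all $H\succ0$.

**Proof.** If $(\mathsf X+H\mathsf Y)v=0$, taking the inner product with $\mathsf Yv$ gives $\mathsf Yv=0$. Then $\mathsf Xv=0$, so $v=0$. The sign is constant because the positive definite cone is connected. ∎

Write $Y=(Y_1,\dots,Y_m)$ with $Y_i=(\tau_i,y_i)\in\mathbb R\times\mathbb R^n$. Given unit vectors $\theta_i$ and $\alpha>0$, consider on the domain $\{\theta_i^\top y_i>0\text{ for all }i\}$ a cost of the form
$$\Phi(Y)=\Phi_0(Y)+\alpha\sum_{i=1}^m\Big[\log(1+e^{\tau_i})+|y_i|^2+\frac1{\theta_i^\top y_i}\Big].\tag{6}$$
Here $\Phi_0$ is smooth, convex, Lipschitz, bounded below, and nondecreasing in each $\tau_i$. Thus $\nabla^2\Phi\succ0$, and each $\partial\Phi/\partial\tau_i$ is positive and bounded.

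**Lemma 2.** Let $E_1,\dots,E_m$ be fixed smooth bodies, and let $z_i>0$ be a regular value of the function $k_i$ of $E_i$. Let $Q_1,\dots,Q_m$ be independent and uniform on $O(n)$. The unique minimizer $\hat y$ of $\Phi\big((h_{Q_iE_i}(y_i),y_i)_{i}\big)$ satisfies
$$\Pr\big(\wedge_{i=1}^m\ h_{Q_iE_i}(\hat y_i)<z_i|\hat y_i|\big)\le\prod_{i=1}^m\pi_{E_i}(z_i).$$

The proof counts solutions of the optimality conditions with signs. On the safe part of each boundary we turn the normal into the radial direction, which preserves the count. On average, the turned part contributes exactly its solid angle, and the seam created by the turning contributes a nonnegative amount.

**Proof.** Let $Q=(Q_1,\dots,Q_m)$ act on $Y$ by $y_i\mapsto Q_iy_i$. By a change of variables, we may keep the bodies fixed and use the cost $\Phi_Q=\Phi\circ Q$.

*Step 1: a closed invariant form.* Give block $i$ the coordinates $(a_i,\lambda_i,\xi_i,w_i)$, where $a_i,\lambda_i>0$ and $\xi_i,w_i\in\mathbb R^n$. We restrict to $|\xi_i|<R$ and $1/R<|w_i|<R$, with $R$ large enough for all the chains and homotopies below. Put
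$$X_i=\lambda_i(-1,\xi_i),\qquad Y_i=a_i(\xi_i^\top w_i,\,w_i),\qquad G_Q=X+\nabla\Phi_Q(Y).$$
Differentiation shows that, for any tangent vector in one block,
$$\dot\xi^\top w=0\quad\Longrightarrow\quad\dot X^\top\dot Y=\lambda a\,\dot\xi^\top\dot w.\tag{7}$$

Suppose $|G_Q|\le1$, allowing for the moment any real $\lambda_i$. The $\tau_i$-component of $G_Q$ is $\partial\Phi_Q/\partial\tau_i-\lambda_i$, so $\lambda_i$ is bounded. Hence $\nabla_{y_i}\Phi_Q$ is bounded. By (6), $Q_iy_i$ then lies in a compact subset of its open half-space. It follows that $a_i$ lies in a compact subset of $(0,\infty)$, that $\tau_i$ is bounded, and that $\partial\Phi_Q/\partial\tau_i$ is bounded away from zero. These bounds are uniform in $Q$. For small $\delta>0$, the inequality $|G_Q|\le\delta$ therefore also confines $\lambda_i$ to a compact subset of $(0,\infty)$.

Let $\phi$ be a smooth radial probability density on $\mathbb R^{m(n+1)}$ supported in $|v|\le\delta$. Define
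$$\Omega_Q=G_Q^*\big(\phi(v)\,dv\big),\qquad\Omega=\mathbb E_Q\,\Omega_Q.$$
By the bounds above, $\Omega_Q$ extends smoothly by zero outside the domain of $G_Q$, and $\Omega$ has compact support in $(a,\lambda)$. Each $\Omega_Q$ is the pullback of a top-degree form, so $\Omega$ is closed. Let $O\in O(n)^m$ act on the pairs $(\xi_i,w_i)$. Since $G_Q\circ O=O\circ G_{QO}$,
$$O^*\Omega=\Big(\prod_i\det O_i\Big)\Omega.\tag{8}$$

For oriented $(n-1)$-chains $\mathcal C_i$ in $(\xi,w)$-space, put
$$I(\mathcal C_1,\dots,\mathcal C_m)=\int_{\prod_i((0,\infty)^2\times\mathcal C_i)}\Omega,$$
where block $i$ is oriented by $\partial_a,\partial_\lambda$ followed by a frame of $\mathcal C_i$. The functional $I$ is multilinear. By Stokes' theorem, its value on cycles depends only on their homology classes. Boundaries are oriented with the outward direction first. Zero-dimensional boundaries carry the corresponding signs, so the computations below include $n=1,2$.

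*Step 2: normal bundles.* Let $\mathcal N(E)=\{(\xi,\nu(\xi)):\xi\in\partial E\}$, oriented as $\partial E$. We claim that $G_Q$ maps $\prod_i((0,\infty)^2\times\mathcal N(E_i))$ diffeomorphically, with positive Jacobian, onto an open set containing the ball $|v|\le\delta$.

For injectivity, take two points with the same image. We have $X_i^\top Y_i=0$ and $X_i^\top Y_i'=\lambda_ia_i'(\xi_i-\xi_i')^\top\nu(\xi_i')\le0$, and likewise with the points exchanged. Hence $(X-X')^\top(Y-Y')\ge0$. Strict convexity of $\Phi_Q$ forces $Y=Y'$, and then $X=X'$.

For $|v|\le\delta$, minimize $\Phi_Q(Y)-v^\top Y$ over $Y_i=(h_{E_i}(y_i),y_i)$. A minimizer exists by (6). Put $\xi_i=\nabla h_{E_i}(y_i)$, $a_i=|y_i|$ and $\lambda_i=\partial\Phi_Q/\partial\tau_i-v_{\tau_i}$. Stationarity says $G_Q=v$, and Step 1 gives $\lambda_i>0$. In particular, the preimage of $0$ corresponds to the minimizer in the lemma, and $k_i(\xi_i)$ is its $i$-th margin.

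The Jacobian is $\det(\mathsf X+\nabla^2\Phi_Q\,\mathsf Y)$, where $\mathsf X,\mathsf Y$ are the block-diagonal differentials of $X,Y$. In each block, $\dot\xi\perp\nu$ and $\dot w=S\dot\xi$, where $S\succ0$ is the shape operator on $\nu^\perp$. Moreover, $\dot X=\dot Y=0$ forces $\dot\lambda=\dot a=0$ and $\dot\xi=0$. By (7) and Lemma 1, it suffices to check that $\det(\mathsf X+\mathsf Y)>0$ in each block. The same argument shows that this determinant does not vanish when $S$ is replaced by $tS$, $0\le t\le1$. At $t=0$ it equals $\lambda^{n-1}(1+k^2)$ in a positive orthonormal frame. This proves the claim, and hence
$$I(\mathcal N(E_1),\dots,\mathcal N(E_m))=1.\tag{9}$$
The same holds if some of the $E_i$ are replaced by balls.

*Step 3: turning the normals.* Consider the map $(s,\xi)\mapsto(\xi,(1-s)\nu(\xi)+s\xi)$, and define three chains as images under it:

- the unsafe part $\mathcal B_i$ is the image of $\{0\}\times\{k_i\le z_i\}$;
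- the seam $\mathcal R_i$ is the image of $[0,1]\times\partial\{k_i\le z_i\}$;
- the radial part $\mathcal D_i$ is the image of $\{1\}\times\{k_i\ge z_i\}$.

On $[0,1]\times\{k_i\ge z_i\}$ we have $w^\top\nu=1-s+sk_i>0$, so $w\ne0$. The boundary of the image of this set is $\mathcal B_i+\mathcal R_i+\mathcal D_i-\mathcal N(E_i)$. Therefore $\mathcal Z_i=\mathcal B_i+\mathcal R_i+\mathcal D_i$ is a cycle homologous to $\mathcal N(E_i)$.

Fix $(a_i,\lambda_i)$, as well as points and frames in the other blocks, and insert these frames and $\partial_{a_i},\partial_{\lambda_i}$ into $\Omega$. On the diagonal $w_i=\xi_i$ this leaves an $(n-1)$-form in $\xi_i$, which is the contraction of the volume form with a vector field. By (8) the field is $O(n)$-equivariant, hence radial. The form is thus a function of $|\xi_i|$ times the pullback of $\gamma$ under radial projection. Consequently,
$$I(\dots,\mathcal D_i,\dots)=\int_{\{\theta:\,\zeta(E_i,\theta)\ge z_i\}}I(\dots,\mathcal S_{\rho_i(\theta)},\dots)\,d\gamma(\theta),\tag{10}$$
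where $\rho_i(\theta)\theta$ is the last point of the ray in $E_i$ and $\mathcal S_\rho=\{(\xi,\xi):|\xi|=\rho\}$. Rescaling $w$ shows that $\mathcal S_\rho$ is homologous to the normal bundle of a ball.

Now write $\mathcal B_i+\mathcal R_i=\mathcal Z_i-\mathcal D_i$ and expand by multilinearity. After applying (10) to each radial factor, all arguments are cycles, and (9) applies. We obtain
$$I(\mathcal B_1+\mathcal R_1,\dots,\mathcal B_m+\mathcal R_m)=\sum_{\mathcal I\subset\{1,\dots,m\}}(-1)^{|\mathcal I|}\prod_{i\in\mathcal I}\big(1-\pi_{E_i}(z_i)\big)=\prod_{i=1}^m\pi_{E_i}(z_i).\tag{11}$$

*Step 4: the sign on the seams.* We show that $\Omega$ is nonnegative whenever each factor is $\mathcal B_i$ or $\mathcal R_i$. Consider a seam block and drop its index.

Write $\xi=k\nu+r\eta_0$, with $r\ge0$ and $\eta_0\perp\nu$ a unit vector. Then $dk(\dot\xi)=r\eta_0^\top S\dot\xi$, so $r>0$ because $z$ is a regular value. Let $\Pi=\operatorname{span}(\nu,\eta_0)$, and complete $(\nu,\eta_0)$ to a positive orthonormal basis by $\eta_1,\dots,\eta_{n-2}\in\Pi^\perp$. Since $dk(S^{-1}\eta_0)>0$, the vectors $S^{-1}\eta_1,\dots,S^{-1}\eta_{n-2}$ form a positive frame of $\partial\{k\le z\}$. Write
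$$S^{-1}\eta_j=\mathsf T\eta_j+c_j\eta_0,$$
where $\mathsf T\succ0$ is the compression of $S^{-1}$ to $\Pi^\perp$. In $(\xi,w)$-coordinates, a positive frame of the seam consists of $\partial_s=(0,\xi-\nu)$ and the vectors $U_j+c_jU_0$, where
$$U_j=\big(\mathsf T\eta_j,\ ((1-s)I+s\mathsf T)\eta_j\big),\qquad U_0=(\eta_0,s\eta_0).$$

The terms $c_jU_0$ do not affect the value of $\Omega$. Indeed, by antisymmetry, only terms containing $U_0$ once could contribute. Let $O$ be the identity on $\Pi$ and minus the identity on $\Pi^\perp$, acting in this block only. It fixes the base point and the vectors $\partial_a,\partial_\lambda,\partial_s,U_0$, and it reverses $U_1,\dots,U_{n-2}$. It therefore multiplies such a term by $(-1)^{n-3}$. By (8), it also multiplies it by $(-1)^{n-2}$. Hence the term is zero.

We may thus set all $c_j=0$ in every seam block. A combination of the remaining frame vectors has $\dot\xi=\mathsf T\eta$ for some $\eta\in\Pi^\perp$. Since $w$ and $\xi-\nu$ lie in $\Pi$, (7) gives
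$$\dot X^\top\dot Y=\lambda a\,\eta^\top\mathsf T\big((1-s)I+s\mathsf T\big)\eta\ge0.$$

For this frame, $\mathsf X+\mathsf Y$ splits into two blocks. On $\Pi^\perp$ it is $\lambda\mathsf T+a((1-s)I+s\mathsf T)\succ0$. On $\mathbb R\times\Pi$ its columns are $(\xi^\top w,w)$, $(-1,\xi)$ and $a(\xi^\top(\xi-\nu),\xi-\nu)$. Using $\nu=w-s(\xi-\nu)$ and $\xi-\nu=(k-1)\nu+r\eta_0$, column operations give the determinant
$$ar\det\begin{pmatrix}k&-1&r\\1&k&0\\0&r&1\end{pmatrix}=ar(1+k^2+r^2)>0.$$
The blocks $\mathcal B_i$ were treated in Step 2. By Lemma 1, every $\Omega_Q$ is nonnegative on the reduced frame. Hence $\Omega$ is nonnegative on the original frame.

*Step 5: conclusion.* By (11) and Step 4, $I(\mathcal B_1,\dots,\mathcal B_m)\le\prod_i\pi_{E_i}(z_i)$. Let $\mathcal O_Q$ be the image under $G_Q$ of the part of the product of normal bundles on which $k_i<z_i$ for all $i$. By Step 2, $\mathcal O_Q$ is open, the event in the lemma is $\{0\in\mathcal O_Q\}$, and
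$$\mathbb E_Q\int_{\mathcal O_Q}\phi(v)\,dv\le I(\mathcal B_1,\dots,\mathcal B_m).$$
On that event the inner integral tends to one as $\delta\to0$. Fatou's lemma completes the proof. ∎

### 3.3 General convex programs

**Theorem 1.** Let Assumption 1 hold, fix an assignment, and let $E_1,\dots,E_m$ be independent isotropic random convex bodies. For every index set $\mathcal I$ and all $z_i>0$, the margins of (3) satisfy
$$\Pr\big(\wedge_{i\in\mathcal I}\ \zeta_i<z_i\big)\le\prod_{i\in\mathcal I}P_i(z_i).\tag{12}$$
The right side is the supremum of the left side over all programs satisfying Assumption 1.

**Proof.** Condition on the bodies outside $\mathcal I$ and absorb their constraints into $\mathcal U$. We may then assume that $\mathcal I$ contains all indices. Applying independent uniform orthogonal maps $Q_i$ to the bodies does not change their joint law. It therefore suffices to fix the $E_i$ and prove the bound $\prod_i\pi_{E_i}(z_i)$ for the bodies $Q_iE_i$.

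Replace $J$ by $J+|u|^2/R$ and $\mathcal U$ by $\mathcal U\cap\{|u|\le R\}$. Whenever $\hat u$ exists, the new minimizer converges to $\hat u$ as $R\to\infty$. The margins are continuous in $u$ and the inequalities in (12) are strict. By Fatou's lemma, we may thus assume that $\mathcal U$ is compact and nonempty and that $J$ is strictly convex. Since $0\notin y_i(\mathcal U)$, there are unit vectors $\theta_i$ with $\theta_i^\top y_i(u)>0$ on $\mathcal U$.

For $j\ge1$, choose smooth bodies $E_i^j\supset E_i$ within Hausdorff distance $j^{-2}$ of $E_i$ [16, Section 3.4]. The function
$$Y\mapsto\min_{u\in\mathcal U}\Big\{J(u)+j\sum_i\big(|y_i-y_i(u)|+(\tau_i-b_i(u))_+\big)\Big\}\tag{13}$$
is convex, $O(j)$-Lipschitz, bounded below, and nondecreasing in each $\tau_i$. Let $\Phi_0$ be its mollification at scale $j^{-2}$, and define $\Phi$ by (6) with $\alpha=1/j$. Let $y^j$ be the minimizer in Lemma 2 for the bodies $Q_iE_i^j$, and let $u^j$ attain the corresponding minimum in (13).

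Suppose that (3) is feasible. Comparing $y^j$ with $(y_i(\hat u))_i$ gives
$$J(u^j)+j\sum_i\Big(|y_i^j-y_i(u^j)|+\big(h_{Q_iE_i^j}(y_i^j)-b_i(u^j)\big)_+\Big)\le J(\hat u)+O(1/j).$$
Every limit point of $u^j$ is therefore feasible and optimal. Thus $u^j\to\hat u$, $y_i^j\to y_i(\hat u)$, and the margins converge to the $\zeta_i$.

By Sard's theorem, almost every $z_i'\in(0,z_i)$ is a regular value for all the $E_i^j$. For almost every $\theta$ with $\zeta(E_i,\theta)>0$, the last points of the ray in $E_i^j$ and the normals there converge to those of $E_i$. Hence $\limsup_j\pi_{E_i^j}(z_i')\le\pi_{E_i}(z_i)$. Lemma 2 and Fatou's lemma give $\Pr(\wedge_i\,\zeta_i<z_i')\le\prod_i\pi_{E_i}(z_i)$. Letting $z_i'\uparrow z_i$ proves (12).

For sharpness, fix a unit vector $\theta$ and consider the program with decision variables $(y_i,b_i)$:
$$\min\sum_ib_i\quad\text{s.t.}\quad h_{E_i}(y_i)\le b_i,\quad\theta^\top y_i=1,\quad|y_i|\le R.\tag{14}$$
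Suppose the ray meets the interior of $E_i$ and leaves it at $\rho\theta$. Then $h_{E_i}(y_i)\ge\rho$, with equality exactly when $y_i$ is an outer normal at $\rho\theta$. So, almost surely, $\zeta_i=\zeta(E_i,\theta)$ for large $R$. Otherwise $\theta$ almost surely lies outside the closed cone generated by $E_i$. Some $y$ then satisfies $h_{E_i}(y)\le0<\theta^\top y$, and $\zeta_i\le0$ for large $R$. The blocks of (14) are independent, so (12) becomes an equality as $R\to\infty$. ∎

**Remark 1.** Theorem 1 applies to any nondegenerate elliptical distribution and any affine equivariant construction of a convex body from samples, since standardization makes the body isotropic. Examples include ellipsoids from robust covariance estimators, the convex hull used by the scenario approach, and the set underlying an empirical CVaR constraint.

## 4 Tightening the Chance Constraints

We return to the ellipsoids (2). Put $M=N-1$ and $c=\kappa/\sqrt M$. In standardized coordinates,
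$$h_E(y)=\hat\mu^\top y+c\sqrt{y^\top Wy},$$
where $\hat\mu\sim\mathcal N(0,I/N)$ is independent of the standard Wishart matrix $W$ with $M$ degrees of freedom. Write $\zeta^\star=\zeta(E,\theta)$ for a fixed $\theta$, and $P_\kappa(z)=\Pr(\zeta^\star<z)$.

### 4.1 Exact worst-case law

**Theorem 2.** Under Assumptions 1–2, for a fixed assignment, any index set $\mathcal I$ and any $\epsilon_i\in(0,1/2)$,
$$\sup\ \Pr\big(\wedge_{i\in\mathcal I}\,V_i>\epsilon_i\big)=\prod_{i\in\mathcal I}P_\kappa\big(\Psi^{-1}(1-\epsilon_i)\big),$$
where the supremum is over all programs satisfying Assumption 1. For $z>0$,
$$P_\kappa(z)=1-\frac{(\sqrt2c)^{n-1}\,\Gamma(\frac N2)}{\Gamma(\frac{N-n+1}2)}\ \mathbb E\left[\frac{H\,\mathbf 1\{H\ge z\}}{\big(H^2+(N^{-1}+c^2)\chi^2_{n-1}\big)^{n/2}}\right].\tag{15}$$
Here $H=g/\sqrt N+c\chi_{N-n}$, and $g\sim\mathcal N(0,1)$, $\chi_{N-n}$ and $\chi_{n-1}$ are independent. In particular, for $m=F=1$ and $\epsilon<1/2$, the factor $\kappa$ is valid if and only if $P_\kappa(\Psi^{-1}(1-\epsilon))\le\beta$.

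**Proof.** The first identity follows from Theorem 1, because $V_i\le\Psi(-\zeta_i)$ with equality in (14).

Let $e_1$ be the first coordinate vector. Parametrize $\partial E$ by its normal, so that the boundary point is $\nabla h_E$ and the area element is the determinant of $\nabla^2h_E$ on the tangent space. The Jacobian of Section 3.1 and isotropy give
$$1-P_\kappa(z)=\mathbb E\left[\mathbf 1\{h_E(e_1)\ge z\}\,\frac{h_E(e_1)\,\det\big(\nabla^2h_E(e_1)|_{e_1^\perp}\big)}{|\nabla h_E(e_1)|^n}\right].$$

Partition $\hat\mu$ and $W$ after the first coordinate. The variables $W_{11}$, $W_{21}/\sqrt{W_{11}}$ and $W'=W_{22}-W_{21}W_{12}/W_{11}$ are independent. They are, respectively, $\chi^2_M$, standard Gaussian, and Wishart with $M-1$ degrees of freedom [17, Section 3.2]. We have
$$\nabla h_E(e_1)=\Big(\hat\mu_1+c\sqrt{W_{11}},\ \hat\mu_2+\frac{cW_{21}}{\sqrt{W_{11}}}\Big),\qquad\nabla^2h_E(e_1)|_{e_1^\perp}=\frac{cW'}{\sqrt{W_{11}}}.$$
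The first component of the gradient is $h_E(e_1)$. The rest is an independent $\mathcal N(0,(N^{-1}+c^2)I)$ vector.

Finally, $\mathbb E\det W'=\Gamma(M)/\Gamma(N-n)$, and for nonnegative $f$,
$$\mathbb E\big[\chi_M^{-(n-1)}f(\chi_M)\big]=2^{-(n-1)/2}\,\frac{\Gamma(\frac{N-n}2)}{\Gamma(\frac M2)}\,\mathbb Ef(\chi_{N-n}).$$
Substitution and the duplication formula for $\Gamma$ yield (15). ∎

The next lemma compares the least favorable direction, which loses an amount of order $\sqrt{n/N}$, with the ray margin, whose bias is only of order $n/N$.

**Lemma 3.** Let $\kappa\ge1$. For all $x\ge0$,
$$\Pr\Big(\min_{|y|=1}h_E(y)<\kappa\big(1-2\sqrt{n/M}-x\big)\Big)\le e^{-Mx^2/4}.\tag{16}$$
If also $M\ge64n$, then for all $z>0$,
$$P_\kappa(z)\le\Psi\Big(\frac{z-h_0}\sigma\Big)+e^{-M/64},\qquad h_0=\kappa\Big(1-\frac{4n}M\Big),\quad\sigma^2=\frac1N+\frac{\kappa^2}{2M}.\tag{17}$$

**Proof.** Write $W=\mathsf Z^\top\mathsf Z$ with $\mathsf Z$ a standard Gaussian $M\times n$ matrix. The expected least singular value of $\mathsf Z$ is at least $\sqrt M-\sqrt n$ [18]. The minimum in (16) thus has mean at least $\kappa(1-2\sqrt{n/M})$. It is a $\kappa\sqrt{2/M}$-Lipschitz function of $(\sqrt N\hat\mu,\mathsf Z)$, so Gaussian concentration [19, Chapter 5] gives (16). For $M\ge64n$, taking $x=1/4$ shows that $\Pr(\zeta^\star<\kappa/2)\le e^{-M/64}$.

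Put $K=N-n$. The density of $\chi_K$ divided by that of $\mathcal N(\sqrt{K-1},1/2)$ is nondecreasing, since its logarithmic derivative at $t>0$ is
$$\frac{K-1}t+t-2\sqrt{K-1}\ge0.$$
The density of $H$ divided by that of $\mathcal N(c\sqrt{K-1},\sigma^2)$ is an average of this ratio under a Gaussian conditional law. That law has fixed variance and increasing mean, so the second ratio is nondecreasing too.

By (15), the density $p$ of $\zeta^\star$ on $(0,\infty)$ is the density of $H$ times $t^{-(n-1)}$ times a nondecreasing function of $t$. Hence, for $t\ge\kappa/2$,
$$(\log p)'(t)\ge-\frac{t-c\sqrt{K-1}}{\sigma^2}-\frac{2(n-1)}\kappa\ge-\frac{t-h_0}{\sigma^2}.$$
The last step uses $c\sqrt{K-1}\ge\kappa(1-n/M)$ and $\sigma^2\le3\kappa^2/(2M)$. Conditionally on $\zeta^\star\ge\kappa/2$, the variable $\zeta^\star$ therefore has a nondecreasing likelihood ratio with respect to $\mathcal N(h_0,\sigma^2)$, and so dominates it stochastically. This proves (17). ∎

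### 4.2 Tightening over the horizon

**Theorem 3.** There are absolute constants $C_0,C_1,c_1>0$ with the following property. Let $\epsilon\in(0,1/2)$, $z=\Psi^{-1}(1-\epsilon/m)\ge2$, $\beta\le1/C_0$, and
$$N\ge C_0z^4\big(n+\log(mF/\beta)\big).\tag{18}$$
Put
$$\Lambda=\frac{n+z^2}N+\sqrt{\frac{\log F+m^{-1}\log(1/\beta)}N}.$$
Then every $\kappa\ge z(1+C_1\Lambda)$ is valid in the sense of (4), and no $\kappa<z(1+c_1\Lambda)$ is valid.

**Proof.** Let $r=\Psi'(z)/\Psi(-z)$, so that $z\le r\le2z$.

*Sufficiency.* By (16) and (18), with probability at least $1-\beta/2$ all $mF$ ellipsoids satisfy
$$\min_{|y|=1}h_E(y)\ge\kappa\Big(1-\frac1{2z^2}\Big).\tag{19}$$
If $\kappa\ge2z$, all margins then exceed $z$ and we are done. Assume $z\le\kappa\le2z$. On the event (19), $r(z-\zeta_i)\le1$ for every assignment. Log-concavity of $t\mapsto\Psi(-t)$ gives
$$V_i\le\frac\epsilon m\,\psi(\zeta_i),\qquad\psi(t)=\exp\big(\min\{1,r(z-t)\}\big).\tag{20}$$

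Fix an assignment and $\vartheta>0$. The function $e^{\vartheta\psi(t)}$ can be written as $1+\int\mathbf 1\{t<z'\}\,d\omega(z')$, where $\omega$ is a nonnegative measure on $(0,\infty)$ of mass at most $e^{e\vartheta}$. Expand the product over $i$, apply (12) to each term, and then use (17). This gives
$$\mathbb E\exp\Big(\vartheta\sum_i\psi(\zeta_i)\Big)\le\big(\mathbb Ee^{\vartheta\psi(\zeta^\star)}\big)^m\le\Big(\mathbb Ee^{\vartheta\psi(h_0+\sigma g)}+e^{e\vartheta-M/64}\Big)^m.$$
The function $g\mapsto\psi(h_0+\sigma g)$ is Lipschitz with constant $\ell=er\sigma$, and its mean is at most
$$\bar\psi=\exp\big(-r(h_0-z)+r^2\sigma^2/2\big).$$
Gaussian concentration bounds its exponential moment by $\exp(\vartheta\bar\psi+\vartheta^2\ell^2/2)$.

Choose $L=\log F+m^{-1}\log(4/\beta)$ and $\vartheta=\sqrt{2L}/\ell$. Since $r\sigma$ is of order $z^2/\sqrt M$, condition (18) ensures that
$$e\vartheta\le M/128,\qquad(1+e^{-M/128})^m\le2,\qquad\ell\sqrt{2L}\le1/2.$$
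Markov's inequality yields
$$\Pr\Big(\frac1m\sum_i\psi(\zeta_i)>\bar\psi+\ell\sqrt{2L}\Big)\le2e^{-mL}=\frac\beta{2F^m}.$$
We sum this over the $F^m$ assignments. By (20), $\kappa$ is valid as soon as $\bar\psi+\ell\sqrt{2L}\le1$. Because $e^{-2x}\le1-x$ on $[0,1/2]$, it suffices that
$$\kappa-z\ge\frac{4\kappa n}M+\frac{r\sigma^2}2+2e\sigma\sqrt{2L}.$$
The right side is at most $C_1z\Lambda$.

*Necessity.* We use the following estimate, valid for $K\ge16$ and $0\le x\le\sqrt K/2$:
$$\Pr(\chi_K\le\sqrt K-x)\ge C^{-1}e^{-Cx^2}.\tag{21}$$
Indeed, $\chi_K$ has variance at most one, so its density at the mode $\sqrt{K-1}$ is bounded below. Its log-density has second derivative at least $-17$ on $[\sqrt K/4,\infty)$. Integrating over $[\sqrt K-x-1,\sqrt K-x]$ gives (21).

Let $\kappa$ be valid, and put $\Delta=\kappa-z$ and $K=N-n$. Consider (14) with $\theta=e_1$, giving each block a choice among $F$ constraints with independent standard Gaussian batches.

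For one batch, let $y^0$ minimize $y^\top Wy$ subject to $e_1^\top y=1$. The minimum has law $\chi_K^2$ and is independent of $y^0$, and $\mathbb E|y^0|^2=1+(n-1)/(K-1)\le2$ [17, Section 3.2]. In block $i$, evaluate the support function at $y^0$ for the batch with the smallest such minimum. For large $R$, the optimal $b_i$ is at most
$$\bar b_i=c\,\chi^{(i)}+Z_i.$$
Here $\chi^{(i)}$ is the minimum of $F$ independent copies of $\chi_K$. The variable $Z_i$ is symmetric, independent of these copies, and has variance at most $2/N$. Since $|y_i|\ge1$, we have $V_i\ge\Psi(-(\bar b_i)_+)$.

Put $D_i=z-\bar b_i$ and
$$q(D)=D+\frac z2\min\{D_+,1/z\}^2.$$
The second derivative of $t\mapsto\Psi(-t)$ is nonnegative on $[0,\infty)$ and is at least $z\Psi'(z)$ on $[z-1/z,z]$. If $\bar b_i>0$, Taylor's formula therefore gives $V_i\ge(\epsilon/m)(1+rq(D_i))$. If $\bar b_i\le0$, then $V_i\ge1/2>\epsilon$. Letting $R\to\infty$, validity implies
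$$\Pr\Big(\sum_iq(D_i)>0\Big)\le\beta.\tag{22}$$

We first extract the confidence term. By the Cauchy–Schwarz inequality, $\sum_i\chi^{(i)}\le\sqrt m\,\chi_{mK}$, where $\chi_{mK}$ is formed from the first copy in each block. Let $x$ be a small absolute multiple of $\sqrt{\log(1/\beta)}$. By (21), the event $\{\chi_{mK}\le\sqrt{mK}-x,\ \sum_iZ_i\le0\}$ has probability greater than $\beta$. On it, $m^{-1}\sum_iD_i\ge-\Delta+cx/\sqrt m$. Since $q(D)\ge D$, (22) forces
$$\Delta\gtrsim\kappa\sqrt{\frac{\log(1/\beta)}{mN}}.\tag{23}$$
In particular $\kappa>z$. We may assume $\kappa\le2z$, because $\Lambda\le1$.

The function $q$ is 2-Lipschitz. Also $\operatorname{Var}\chi^{(i)}\le1$, as $\chi^{(i)}$ is a 1-Lipschitz function of Gaussian variables. Hence $\operatorname{Var}q(D_i)\lesssim\kappa^2/N$. Chebyshev's inequality, (22) and (23) give
$$\mathbb Eq(D_i)\lesssim\frac\kappa{\sqrt{mN}}\lesssim\Delta.\tag{24}$$

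Next, $\sqrt K-\mathbb E\chi^{(i)}\gtrsim\sqrt{\log F}$. For $F=1$ this is Jensen's inequality. For large $F$, (21) gives this bound for the median, which is within one of the mean. For bounded $F\ge2$, (21) and the variance bound show that two independent copies of $\chi_K$ have expected distance $\gtrsim1$, which suffices. Since $c\sqrt K\le\kappa(1-(n-1)/(2M))$, it follows that
$$\Delta+\mathbb ED_i\gtrsim\kappa\Big(\frac{n-1}N+\sqrt{\frac{\log F}N}\Big).\tag{25}$$
By (24), $\Delta$ itself satisfies the same lower bound.

Finally, $c\le1/z$ by (18). If $\Delta>c$, then $\Delta\ge zc^2$. If $\Delta\le c$, then $D_i\ge c$ on the event $\{\chi^{(i)}\le\sqrt K-2,\ Z_i\le0\}$, whose probability is $\gtrsim1$. In this case $\mathbb Eq(D_i)-\mathbb ED_i\gtrsim zc^2$, and (24)–(25) give $\Delta\gtrsim zc^2$. In both cases $\Delta\gtrsim z^3/N$. Adding the three lower bounds gives $\Delta\ge c_1z\Lambda$. ∎

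**Remark 2.** Certifying all feasible points through (16) gives a relative tightening of order $\sqrt{(n+\log(mF/\beta))/N}$. Theorem 3 moves the dimension into a term of order $1/N$ and divides the confidence term by the number of constraints. Once $m\ge\log(1/\beta)$ and $F\ge2$, the square-root term is of order $\sqrt{(\log F)/N}$, whatever the dimension, horizon and confidence. For a fixed corridor with $m\ge N\log(1/\beta)/(n+z^2)^2$, the entire tightening is of order $(n+z^2)/N$.

**Remark 3.** The sufficiency part bounds the collision probability, and its proof allows any data-dependent choice of assignment. The necessity part concerns the summed risk in (4) and the full class of Assumption 1. A particular planning instance may need less tightening.

## 5 Receding Horizon Planning

Suppose that a program of the form (3) is solved at each of $T$ steps and that only its first input is applied. The program and its assignment may depend on the past, for example on the previous plan. They must be fixed before the batches of the current step are drawn. Conditionally on the past, we require Assumptions 1–2.

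Let $V_1,\dots,V_m$, with $m=TN_o$, be the conditional risks of the constraints on the executed steps. As before, a step without a solution contributes zero. Recursive feasibility is a separate question that we do not address.

**Corollary 1.** In this setting, let the parameters satisfy the hypotheses of Theorem 3 with $F=1$, and let $\kappa\ge z(1+C_1\Lambda)$. Then $\Pr(\sum_iV_i>\epsilon)\le\beta$.

**Proof.** Theorem 1 holds at each step conditionally on the past, with a deterministic right side. Iterated conditioning gives (12) for the $m$ executed margins. The bound (16) also holds for each of their ellipsoids. These are the only properties of the program used in the sufficiency proof of Theorem 3. ∎

## 6 Conclusion

For independently estimated constraints satisfying Assumption 1, no convex coupling makes the joint tail of the risks heavier than that of the decoupled program (14). Under Gaussian sampling, this gives the exact worst-case confidence of a sample-moment chance constraint. In the regime of Theorem 3, it also determines the tightening required over a horizon up to absolute constants. Independence of the batches is used essentially, through the separate reflections in Step 4 of Lemma 2. Samples shared between time steps are not covered by these results.

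## References

[1] V. Lefkopoulos and M. Kamgarpour. Trajectory planning under environmental uncertainty with finite-sample safety guarantees. *Automatica*, 131, 2021. arXiv:2108.06250.

[2] G. C. Calafiore and L. El Ghaoui. On distributionally robust chance-constrained linear programs. *Journal of Optimization Theory and Applications*, 130, 2006.

[3] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58, 2010.

[4] V. Lefkopoulos and M. Kamgarpour. Using uncertainty data in chance-constrained trajectory planning. *European Control Conference*, 2019. arXiv:1904.12825.

[5] K. Ren, H. Ahn and M. Kamgarpour. Chance-constrained trajectory planning with multimodal environmental uncertainty. *IEEE Control Systems Letters*, 7, 2023. arXiv:2503.06779.

[6] H. Lam and H. Qian. Combating conservativeness in data-driven optimization under uncertainty: a solution path approach. arXiv:1909.06477, 2019.

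[7] A. Yabe and T. Maehara. Tightly robust optimization via empirical domain reduction. arXiv:2003.00248, 2020.

[8] V. Gupta. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Science*, 65, 2019.

[9] I. S. Reed, J. D. Mallett and L. E. Brennan. Rapid convergence rate in adaptive arrays. *IEEE Transactions on Aerospace and Electronic Systems*, 10, 1974.

[10] R. Kan and D. R. Smith. The distribution of the sample minimum-variance frontier. *Management Science*, 54, 2008.

[11] N. El Karoui. High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Annals of Statistics*, 38, 2010.

[12] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 2008.

[13] G. Schildbach, L. Fagiano and M. Morari. Randomized solutions to convex programs with multiple chance constraints. *SIAM Journal on Optimization*, 23, 2013.

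[14] S. Garatti, A. Falsone, L. Manieri, A. Carè, M. C. Campi and M. Prandini. Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553, 2026.

[15] J. H. G. Fu. Kinematic formulas in integral geometry. *Indiana University Mathematics Journal*, 39, 1990.

[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[17] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[18] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

[19] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
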